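# Extension of Lipschitzian and Strongly Monotone Operators: A Logarithmic Bound and the Failure of the Finiteness Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be an operator given on an arbitrary subset of $\mathbb R^d$. We ask whether the least Lipschitz constant of a monotone extension of $F$ can be estimated by testing a bounded number of points at a time, as in Whitney's extension problem. The answer is negative for $d\ge7$. For every $k$ there are finite data in $\mathbb R^7$, any $k$ of which have a monotone $1$-Lipschitzian extension, while the whole set requires an arbitrarily large constant. For strongly monotone operators we determine the size of this failure up to an iterated logarithm. If $F$ is $\eta$-strongly monotone and every $2d+2$ points have a monotone $L$-Lipschitzian extension, then $F$ has an $(\eta/2)$-strongly monotone extension with Lipschitz constant $O(dL\log(2d\kappa))$, where $\kappa=L/\eta\ge1$. Kirszbraun's theorem gives only $O(L\kappa)$. For $d\ge7$ and any fixed number of test points, a factor of order $\log\kappa/\log\log\kappa$ is unavoidable.

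## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$. The variational inequality $VI(C,F)$, which goes back to Stampacchia [1], asks for $x^*\in C$ with $\langle Fx^*,x-x^*\rangle\ge0$ for all $x\in C$. The standard hypotheses are that $F$ is $L$-Lipschitzian and $\eta$-strongly monotone:

$$\|Fx-Fy\|\le L\|x-y\|,\qquad \langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2. \tag{1}$$

We allow $\eta=0$, in which case $F$ is called monotone.

He and Xu [2] solved $VI(C,F)$ for strongly monotone, boundedly Lipschitzian operators given on $C$. Yang and He [3] replaced the projection onto $C$ by Fukushima's half-space projections [4], and the unknown Lipschitz constant by a difference quotient of two observed values. Their iterates may leave $C$, so they need the operator, with both properties, on the whole space.

This raises a question. Given the values of $F$ on a set $E$, what Lipschitz constant must a globally monotone operator with those values have, and can it be read off from a few values at a time? For $F:E\to\mathbb R^d$ with $E\subset\mathbb R^d$, put

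$$\Lambda(F)=\inf\{\operatorname{Lip}(G):\ G:\mathbb R^d\to\mathbb R^d\text{ is monotone},\ G|_E=F\},$$

$$\Lambda_k(F)=\sup\{\Lambda(F|_{E'}):\ E'\subset E,\ \#E'\le k\}.$$

Each inequality in (1) can be extended on its own, by the theorems of Kirszbraun [5] and Minty [6]. For the two together, the following is known (see also [7]).

**Theorem 1.** *If $F$ satisfies (1) on $E$ with $0<\eta\le L$, then it has an $(\eta/2)$-strongly monotone, $(2L^2/\eta)$-Lipschitzian extension.*

Indeed, one applies Kirszbraun's theorem to the contraction $I-(\eta/L^2)F$. The bound degenerates as $\eta\to0$, and Ryu, Taylor, Bergeling and Giselsson [8, Proposition 3] found three points that satisfy (1) with $\eta=0$ but have no monotone Lipschitzian extension. This obstructs exact worst-case analysis of algorithms for such operators. Stronger necessary conditions for this and related classes have since been developed [9, 10].

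In neighbouring problems, tests on boundedly many points do suffice up to a constant factor. This *finiteness principle* holds for smooth functions [11, 12] and for Lipschitz selections [13]. Two points suffice for smooth convex functions [14, 15] and for Hölder smooth convex functions [16]. Here it would say that $\Lambda(F)\le K\Lambda_k(F)$, with $k$ and $K$ depending only on $d$.

We prove that this is false for every $d\ge7$ (Theorem 11 and Corollary 12). The dimension stays fixed while $k$ grows. We also prove that for strongly monotone operators, in every finite dimension, it is false by at most a logarithm: testing $2d+2$ points replaces the factor $\kappa=L/\eta$ in Theorem 1 by $O(d\log(2d\kappa))$ (Theorem 7). For fixed $d\ge7$ and $k\ge2d+2$, our upper and lower bounds differ by a factor $O(\log\log\kappa)$.

Section 2 collects a barycentric inequality and a duality lemma. The upper bound is proved in Section 3, and the counterexample is constructed in Section 4.

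## 2. Preliminaries

The letter $K$ denotes positive absolute constants, which may change from line to line. We use the following notation.

(i) Measures are finitely supported. For a signed measure $\nu$ with weights $\nu_i$ at points $x_i$, we write $\nu[g]=\sum\nu_ig(x_i)$ and $\nu[x]=\sum\nu_ix_i$.

(ii) $|\nu|$ has weights $|\nu_i|$, and $\|\nu\|=\sum|\nu_i|$. We call $\nu$ *balanced* if $\sum\nu_i=0$.

(iii) For the monotone operator $F$ under discussion and a measure $\lambda\ge0$,
$$q_{ij}=\langle Fx_i-Fx_j,x_i-x_j\rangle\ge0,\qquad \varepsilon(\lambda)=\sum_{i<j}\lambda_i\lambda_jq_{ij}.$$

The function $\varepsilon$ is nondecreasing in $\lambda$. For a probability measure,

$$\varepsilon(\lambda)=\sum_i\lambda_i\langle Fx_i,x_i-\lambda[x]\rangle. \tag{2}$$

The next lemma is known from the theory of enlargements of monotone operators [17, 18].

**Lemma 2.** *If $G:\mathbb R^d\to\mathbb R^d$ is monotone and $L$-Lipschitzian and $\lambda$ is a probability measure, then $\|\lambda[G]-G(\lambda[x])\|\le2\sqrt{L\varepsilon(\lambda)}$.*

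*Proof.* Put $r=\lambda[G]-G(\lambda[x])$. Averaging the monotonicity inequalities between $x_i$ and $\lambda[x]+h$ gives $\langle r,h\rangle\le\varepsilon(\lambda)+L\|h\|^2$. Take $h=r/(2L)$. ∎

**Lemma 3.** *If $\Lambda_{2d+2}(F)\le L$, then every balanced measure $\nu$ on $E$ satisfies*

$$\|\nu[F]\|\le L\|\nu[x]\|+4\sqrt{L\varepsilon(|\nu|)}. \tag{3}$$

*Proof.* By homogeneity, assume that the positive and negative parts $\nu^\pm$ are probability measures. Each is a convex combination of probability measures with the same barycenter and at most $d+1$ atoms. For a pair $\lambda,\mu$ of such measures, apply Lemma 2 to extensions from the union of their supports:
$$\|\lambda[F]-\mu[F]\|\le L\|\nu[x]\|+2\sqrt{L\varepsilon(\lambda)}+2\sqrt{L\varepsilon(\mu)}.$$
By (2), $\varepsilon$ is affine on probability measures with a fixed barycenter. Averaging, concavity of the square root and $\varepsilon(\nu^\pm)\le\varepsilon(|\nu|)$ give (3). ∎

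A *network* is a finite graph with vertex set $V$, edge weights $w_e>0$, and a boundary $\partial\subset V$ meeting every component. Let $\Delta g$ denote the increment of $g$ along an edge, and put

$$Ag(v)=\sum_{v'}w_{vv'}(g(v)-g(v')),\qquad \mathcal E(g,h)=\sum_ew_e\langle\Delta g,\Delta h\rangle=\sum_v\langle g(v),Ah(v)\rangle.$$

We write $\mathcal E(g)=\mathcal E(g,g)$. A function $g$ on $\partial$ has a unique harmonic extension $\bar g$, meaning $A\bar g=0$ off $\partial$. It satisfies $\mathcal E(\bar g,h)=0$ whenever $h$ vanishes on $\partial$. Moreover $\bar g(v)=\lambda(v)[g]$, where $\lambda_i(v)$ is the probability that the random walk from $v$ first meets $\partial$ at $i$. For distinct $i,j\in\partial$ let

$$c_{ij}=-\mathcal E(\lambda_i,\lambda_j)=\sum_vw_{iv}\lambda_j(v)\ge0.$$

A network is *on $E$* if its boundary vertices are distinct points of $E$. We then set

$$Q=\mathcal E(\bar F,\bar x)=\sum_{i<j}c_{ij}q_{ij}. \tag{4}$$

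If $F$ is $\eta$-strongly monotone, then $Q\ge\eta\,\mathcal E(\bar x)$.

Reducing an extension problem to inequalities for Markov chains by duality is an idea of Ball [19]. We need the following form.

**Lemma 4.** *Let $F$ be $\eta$-strongly monotone on $E$, where $0\le\eta\le B$ and $B>0$. Suppose that every network on $E$ satisfies*

$$\sum_ew_e\big(\|\Delta\bar F\|-B\|\Delta\bar x\|\big)_+^2\le BQ. \tag{5}$$

*Then $F$ has an $(\eta/2)$-strongly monotone, $27B$-Lipschitzian extension to $\mathbb R^d$.*

*Proof.* The operator $(F-\frac\eta2I)/(2B)$ is monotone and satisfies (5) with $B=1$. It therefore suffices to find a monotone $13$-Lipschitzian extension when $B=1$. By compactness it is enough to do this on each finite set $V\subset\mathbb R^d$ with $\partial=V\cap E\ne\emptyset$.

For $u:V\to\mathbb R^d$ with $u=F$ on $\partial$, consider the numbers $\langle\Delta u,\Delta x\rangle$ and $169\|\Delta x\|^2-\|\Delta u\|^2$, over all pairs in $V$. They are concave in $u$, and their sum tends to $-\infty$ as $\|u\|\to\infty$. Hence the vectors dominated by such a list form a closed convex set.

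If no $u$ makes all the numbers nonnegative, separation gives nonnegative weights $a,b$ on the pairs with

$$\sup_u\big[\mathcal E_a(u,x)+169\,\mathcal E_b(x)-\mathcal E_b(u)\big]<0. \tag{6}$$

Here the subscripts indicate the weights used. Adding a small constant to all weights preserves (6), so we may take them positive.

Use the network with $w=a+24b$, and put $h=x-\bar x$ and $u=\bar F+h$. Write $X^2,N^2,U^2$ for $\mathcal E_b(x),\mathcal E_b(h),\mathcal E_b(u)$. By (5), $U\le\sqrt{Q/24}+X+2N$, so $U^2\le Q/8+3X^2+12N^2$. Since $\mathcal E_w(u,x)=Q+\mathcal E_w(h)$,

$$\begin{aligned}\mathcal E_a(u,x)-U^2&\ge Q+24N^2-24UX-U^2\\&\ge Q+24N^2-2U^2-144X^2\ \ge\ -150X^2.\end{aligned}$$

This contradicts (6). ∎

## 3. Extension with a Logarithmic Loss

Let $F$ be monotone and satisfy (3). Dividing $F$ by $L$, we assume in the proofs of this section that $L=1$.

Fix a coordinate $f$ of $F$ and a network on $E$. Let $\ell$ range over the affine functions whose partial derivatives lie in $[-1,1]$. For a measure $\lambda\ge0$ on $\partial$, put $S_\ell=\lambda[|f-\ell|]$ and $r_\ell=\lambda[f-\ell]$, and define

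$$\sigma(\lambda)=\min_\ell S_\ell,\qquad \Phi(\lambda)=\min_\ell\Big(2S_\ell-\frac{r_\ell^2}{S_\ell}\Big),$$

with $0/0=0$. Then $\sigma\le\Phi\le2\sigma$. Linear programming duality and (3) give

$$\sigma(\lambda)=\max\{\nu[f]-\|\nu[x]\|_1:\ \nu\text{ balanced},\ |\nu|\le\lambda\}\le4\sqrt{\varepsilon(\lambda)}. \tag{7}$$

The function $\Phi$ is concave. Thus $\Phi(v):=\Phi(\lambda(v))$ is nonnegative, vanishes on $\partial$, and satisfies $A\Phi\ge0$ off $\partial$. Its energy controls the extension problem.

**Lemma 5.** *Let $F$ be $\eta$-strongly monotone, $0\le\eta\le1$, and satisfy (3) with $L=1$. Suppose $\mathcal E(\Phi)\le\Theta Q$ for every coordinate and every network on $E$, where $\Theta\ge1$. Then $F$ has an $(\eta/2)$-strongly monotone, $Kd\Theta$-Lipschitzian extension.*

*Proof.* Given a network, split each edge $e$ into two edges of weight $2w_e$. This leaves $Q$ unchanged, and $\lambda$ at a midpoint $v$ is the average of $\lambda$ at the endpoints $v_\pm$.

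Let $\ell$ attain $\Phi(v)$, and write $(S\pm S',r\pm r')$ for $(S_\ell,r_\ell)$ at $v_\pm$. Along the original edge,
$$|\Delta\bar f|\le\|\Delta\bar x\|_1+2|r'|.$$
If $S=0$, then $r'=0$. Otherwise put
$$\gamma=r/S\in[-1,1],\qquad \rho=r'-\gamma S',\qquad l=(2-\gamma^2)S'-2\gamma\rho.$$
Using the same $\ell$ at the endpoints, and $0\le S\pm S'\le2S$, we obtain

$$\Phi(v_\pm)\le\Phi(v)\pm l-\frac{\rho^2}{2S}.$$

It follows that
$$\rho^2\le\Phi(v)\big(2\Phi(v)-\Phi(v_+)-\Phi(v_-)\big),\qquad |l|\le\max_\pm|\Phi(v_\pm)-\Phi(v)|.$$
Hence $\sum w_e\rho^2$ and $\sum w_el^2$ are each at most $\mathcal E(\Phi)/2$, the energy being taken in the subdivided network. Since $|r'|\le|l|+3|\rho|$,

$$\sum_ew_e\big(|\Delta\bar f|-\|\Delta\bar x\|_1\big)_+^2\le40\,\mathcal E(\Phi)\le40\,\Theta Q.$$

Summing over the coordinates gives (5) with $B=40d\Theta$, and Lemma 4 applies. ∎

We first treat sets of bounded cardinality. This case is needed in Section 4.

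**Proposition 6.** *Let $E\subset\mathbb R^d$ have at most $k$ points. If $F$ is $\eta$-strongly monotone, $0\le\eta\le L$, and satisfies (3), then it has an $(\eta/2)$-strongly monotone extension with Lipschitz constant at most $K_{k,d}L$. The constant $K_{k,d}$ depends only on $k$ and $d$.*

*Proof.* The signs of the $\nu_i$ and of the coordinates of $\nu[x]$ divide the space of balanced measures into pointed polyhedral cones. On each cone, both $|\nu|$ and the objective in (7) are linear. Choose one generator of each extreme ray. This gives a set $\mathcal N$ of at most $2^{k+d+1}$ measures.

A maximizer in (7) is a nonnegative combination of the generators of one cone, and the coefficient of $\nu$ is at most $\lambda_i/|\nu_i|$ whenever $\nu_i\neq0$. Applying (3) to each generator, we get

$$\Phi\le W:=8\sum_{\nu\in\mathcal N}\ \sum_{i<j,\ \nu_i\nu_j\ne0}\sqrt{|\nu_i\nu_j|q_{ij}}\ \min\Big(\frac{\lambda_i}{|\nu_i|},\frac{\lambda_j}{|\nu_j|}\Big).$$

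Let $g,h\ge0$ be harmonic, and suppose that $\mu=\min(g,h)$ vanishes on $\partial$. The nonnegative functions $g-\mu$ and $h-\mu$ have disjoint supports, so
$$\mathcal E(g,h)+\mathcal E(\mu)=\mathcal E(g-\mu,h-\mu)\le0.$$
Each term of the double sum therefore has energy at most $c_{ij}q_{ij}\le Q$. Thus $\mathcal E(W)\le\Theta Q$, with $\Theta$ depending only on $k$ and $d$.

Finally, $\mathcal E(\Phi)=\sum\Phi A\Phi\le\sum WA\Phi=\mathcal E(W,\Phi)$, so $\mathcal E(\Phi)\le\mathcal E(W)$. Apply Lemma 5. ∎

For arbitrary sets, strong monotonicity takes the place of the bound on the cardinality.

**Theorem 7.** *Let $E\subset\mathbb R^d$ be any nonempty set, and let $0<\eta\le L$. If $F:E\to\mathbb R^d$ is $\eta$-strongly monotone and $\Lambda_{2d+2}(F)\le L$, then $F$ has an $(\eta/2)$-strongly monotone extension to $\mathbb R^d$ with Lipschitz constant at most*
$$K\,d\,L\log(2dL/\eta).$$

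*Proof.* Let $L=1$. Then $F$ is $1$-Lipschitzian and satisfies (3). By Lemma 5 it suffices to prove

$$\mathcal E(\Phi)\le K\log(2d/\eta)\,Q. \tag{8}$$

Put $D=\mathcal E(\bar x)\le Q/\eta$. If $D=0$, each component has one boundary vertex and $\Phi=0$. Assume $D>0$. Let $(v_t)$ be the continuous-time walk with jump rates $w_{vv'}$, absorbed at $\partial$, and let $v_\infty$ be its final position.

*Step 1: a length scale at each vertex.* For $v\notin\partial$ let
$$\Gamma(v)=\sum_{v'}w_{vv'}\|\bar x(v)-\bar x(v')\|^2+D/\#V.$$
Minimize $\frac12\mathcal E(g)-\frac32\sum\Gamma g^{2/3}$ over functions $g\ge0$ vanishing on $\partial$. The minimizer is positive off $\partial$ and satisfies $Ag=\Gamma g^{-1/3}$ there. Put $s=g^{2/3}$. The elementary inequality $(a^{3/2}-b^{3/2})(a^{1/2}-b^{1/2})\ge\frac34(a-b)^2$ gives

$$\mathcal E(s)\le\tfrac43\,\mathcal E(g,g^{1/3})=\tfrac43\sum\Gamma\le4D. \tag{9}$$

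Start the walk at $v$, and stop it at the first time $\tau$ at which it is absorbed or $s>\rho$. Since $g(v_t)$ is a supermartingale, the second event has probability at most $g(v)\rho^{-3/2}$. Also
$$\mathbb E_v\|\bar x(v_\tau)-\bar x(v)\|^2\le\mathbb E_v\int_0^\tau\Gamma(v_t)\,dt\le\rho^{1/2}\,\mathbb E_v\int_0^\tau Ag(v_t)\,dt\le\rho^{1/2}g(v).$$
By Chebyshev's inequality,

$$\lambda(v)\{i:\|x_i-\bar x(v)\|>\rho\}\le2(s(v)/\rho)^{3/2}. \tag{10}$$

Integrating in $\rho$, we find for every measure $0\le\mu\le\lambda(v)$ that

$$\sum_i\mu_i\|x_i-\bar x(v)\|\le5s(v)\|\mu\|^{1/3}. \tag{11}$$

Let $\mathcal B=\{v\notin\partial:\Phi(v)\ge\sqrt\eta\,s(v)\}$. By (9),

$$\sum_{v\notin\mathcal B}\Phi A\Phi\le\sqrt\eta\,\mathcal E(s,\Phi)\le2\sqrt{Q\,\mathcal E(\Phi)}. \tag{12}$$

*Step 2: truncation of the exit distribution.* Let $R=(K_0d/\eta)^{3/2}$, with $K_0$ a sufficiently large absolute constant, and let $T=4\log R$. For $p\in\mathbb Z$ define
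$$\mathcal B_p=\{v\in\mathcal B:R^p\le\Phi(v)<R^{p+1}\},\qquad U_p=\frac{A\Phi}{\Phi}\mathbf 1_{\mathcal B_p},\qquad \tau_p=\int_0^\infty U_p(v_t)\,dt.$$

The function $h=\Phi+R^p$ satisfies $Ah\ge U_ph/2$ off $\partial$. Thus $h(v_t)\exp(\frac12\int_0^tU_p)$ is a supermartingale. For $v\in\mathcal B_p$ this gives $\mathbb E_ve^{\tau_p/2}\le2R$, and hence $\mathbb P_v(\tau_p>T)\le2/R$.

For such $v$ put
$$\lambda_i'(v)=\mathbb P_v(v_\infty=i,\ \tau_p\le T)\cdot\mathbf 1\{\|x_i-\bar x(v)\|\le Rs(v)\}.$$
By (10), the measure $\mu=\lambda(v)-\lambda'(v)$ has mass at most $4/R\le1/2$.

Let $\ell$ attain $\sigma(\lambda')$. Since $f-\ell$ is $2\sqrt d$-Lipschitzian on $E$,
$$|f-\ell|(x_i)\le|f-\ell|(x_j)+2\sqrt d\,\big(\|x_i-\bar x(v)\|+\|x_j-\bar x(v)\|\big).$$
Multiply by $\mu_i\lambda_j'/\|\lambda'\|$, sum, and use (11). This yields
$$\sigma(\lambda(v))\le2\sigma(\lambda')+K\sqrt d\,R^{-1/3}s(v)\le2\sigma(\lambda')+\Phi(v)/4.$$
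Therefore $\Phi(v)\le8\sigma(\lambda')\le32\sqrt{\varepsilon(\lambda')}$, by (7).

Since $q_{ij}\le\|x_i-x_j\|^2$, the pairs at distance at most $\Phi(v)/32$ contribute at most half of $\varepsilon(\lambda')$. All other pairs in the support of $\lambda'$ belong to
$$\mathcal P_p=\{(i,j):i<j,\ R^{p-1}\le\|x_i-x_j\|\le R^{p+3}\}.$$
Consequently

$$\Phi(v)^2\le K\sum_{\mathcal P_p}\lambda'_i(v)\lambda'_j(v)q_{ij}\qquad(v\in\mathcal B_p). \tag{13}$$

*Step 3: summation.* Let $\mu_i(v)=\mathbb E_v[e^{-\tau_p/T};\ v_\infty=i]$. Then $\lambda_i'\le3\mu_i$, $\mu_i=\lambda_i$ on $\partial$, and $A\mu_i=-U_p\mu_i/T$ off $\partial$. For $j\ne i$ in $\partial$ we have $A\mu_i(j)\le0$, so
$$-c_{ij}=\mathcal E(\lambda_j,\mu_i)\le-\frac1T\sum_vU_p(v)\mu_i(v)\lambda_j(v).$$
Combining this with (13), we obtain
$$\sum_{\mathcal B_p}\Phi A\Phi=\sum_vU_p\Phi^2\le KT\sum_{\mathcal P_p}c_{ij}q_{ij}.$$
Each pair lies in at most five of the sets $\mathcal P_p$. Summing over $p$ and adding (12) gives $\mathcal E(\Phi)\le2\sqrt{Q\mathcal E(\Phi)}+KTQ$, which implies (8). ∎

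When $E=C$ is closed and convex, the extension $G$ defines the same variational inequality as $F$ and meets the whole-space assumption on the operator in [3]. The theorem asserts the existence of $G$ and says nothing about the cost of evaluating it.

## 4. Failure of the Finiteness Principle

The data will be indexed by points $\alpha=(t,y)$ and lines $\beta=(m,z)$ of a plane, where $m$ is the slope and $z$ the intercept. Put

$$e(\alpha,\beta)=y-mt-z.$$

The quantity $q_{\alpha\beta}$ will grow with $e(\alpha,\beta)^2$. The identity

$$e(\alpha,\beta)-e(\alpha,\beta')-e(\alpha',\beta)+e(\alpha',\beta')=-(t-t')(m-m') \tag{14}$$

then makes it large enough for (3). On the other hand, we build a network whose random walk joins points mostly to lines passing near them, so that $Q$ stays bounded. Each of its $n$ scales contributes an obstruction to extension, and these obstructions add up.

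The underlying graph is a slab of a Diestel–Leader graph [20] with one more coordinate, of Heisenberg type. Throughout, $n$ is a sufficiently large integer.

**Construction 8.** Put $M=n^4$, $Z=M^{5n}$, and
$$a_j=M^{j-n},\qquad b_j=M^{n-j+1}\qquad(1\le j\le n),$$
so that $a_lb_j=M^{l-j+1}$. A vertex of *level* $j\in\{0,\dots,n\}$ is a quadruple $(j,t,m,z)$ with
$$t=\sum_{l>j}\xi_la_l,\qquad m=\sum_{l\le j}\zeta_lb_l,\qquad \xi_l,\zeta_l\in\{0,\dots,5\},\qquad z\in\mathbb Z.$$
An edge of *layer* $j$ joins $(j-1,t,m,z)$ to $(j,t',m',z')$ when $t'$ is obtained from $t$ by deleting the digit $\xi_j$, $m'$ is obtained from $m$ by adding a digit $\zeta_j$, and

$$z'=z+m'(t'-t). \tag{15}$$

The increment of $z$ is an integer of modulus at most $M^{n+1}$. In this infinite graph, each vertex of an intermediate level has six lower and six upper neighbours.

Choose a level $0$ vertex uniformly among those with $|z|\le Z$, and ascend to level $n$ through uniformly chosen upper neighbours. Let $\pi(\cdot)$ be the probability that this path uses a given vertex or edge. The network consists of the vertices and edges with $\pi>0$, and an edge of layer $j$ has weight $\pi(\cdot)/a_j^2$.

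The boundary is $\partial=\partial_0\cup\partial_n$, the vertices of levels $0$ and $n$. We regard $(0,t,0,y)$ as the point $\alpha=(t,y)$, and $(n,0,m,z)$ as the line $\beta=(m,z)$.

The network has at most $M^{Kn}$ vertices. For an interior vertex $v$ of level $j$, let $p_v$ be the law of one step of the discrete-time walk. The total weight at $v$ is

$$w(v)=\pi(v)(a_j^{-2}+a_{j+1}^{-2}), \tag{16}$$

and the walk moves up with probability $1/(M^2+1)$, whatever $v$ is.

**Lemma 9.** $\displaystyle\sum_{\alpha\in\partial_0,\ \beta\in\partial_n}c_{\alpha\beta}\big(1+e(\alpha,\beta)^2/M\big)\le K.$

*Proof.* Put $h_j=a_1^2+\dots+a_j^2$ and $h_0=0$. As a function of the level, $h$ is harmonic, and $\sum c_{\alpha\beta}=1/h_n\le1$.

After normalization, $(c_{\alpha\beta})$ is the law of the endpoints of a walk that leaves $\partial_0$ and is conditioned to reach $\partial_n$ before returning. At level $j$, this conditioned walk moves down with probability
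$$\frac{M^2}{M^2+1}\cdot\frac{h_{j-1}}{h_j}\le\frac1{M^2+1}.$$
Hence $M^{-2\,\mathrm{level}}$ is a supermartingale, and the probability of ever descending $i$ levels below the current one is at most $M^{-2i}$.

Let the walk start at $\alpha=(t_0,y_0)$, and follow the quantity $y_0-z-m(t_0-t)$. It starts at $0$ and ends at $e(\alpha,\beta)$. By (15), crossing an edge of layer $j$ changes it by $\pm(m'-m)(t_0-t)$, where $t$ belongs to the lower endpoint. If $l$ is the highest level visited before this crossing, then $t$ and $t_0$ differ only in digits of index at most $l$. The change is thus at most $30M^{l-j+1}$ in modulus, and

$$|e(\alpha,\beta)|\le30\sum_{j=1}^n\sum_{l=j-1}^{n-1}M^{l-j+1}N_{lj},$$

where $N_{lj}$ counts the crossings of this type.

We have $N_{j-1,j}=1$. For $l\ge j$, $N_{lj}$ is at most twice the number of downward crossings of layer $j$ after the first visit to level $l$. That number is at least $i\ge1$ with probability at most $M^{-2(l-j+1)}M^{-2(i-1)}$. Hence $\|N_{lj}\|_{L^2}\le KM^{-(l-j+1)}$. Minkowski's inequality gives $\|e\|_{L^2}\le Kn^2=K\sqrt M$. ∎

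Given a function $\chi:\partial\to\mathbb R$, define $Y:\partial\to\mathbb R^6$ and $f:\partial\to\mathbb R$ by

$$\begin{aligned}Y(\alpha)&=(0,t,t^2,y,ty,\chi(\alpha)),&\qquad f(\alpha)&=0,\\ Y(\beta)&=(1,0,0,0,0,\chi(\beta)),& f(\beta)&=\chi(\beta).\end{aligned} \tag{17}$$

**Lemma 10.** *The function $\chi$ can be chosen with the following properties.*

*(a) $|\chi|\le M^{n+1}$, and its values at distinct vertices differ by at least some $\gamma\ge M^{-Kn}$.*

*(b) For all $\alpha,\alpha'\in\partial_0$ and $\beta,\beta'\in\partial_n$,*
$$|\chi(\alpha)-\chi(\alpha')|\,|\chi(\beta)-\chi(\beta')|\le K\sum(1+e^2/M),$$
*where the sum is over the four pairs in (14).*

*(c) For each interior vertex $v$ there is a balanced measure $\nu_v$ with $|\nu_v|\le p_v$ and $\nu_v[\bar Y]=0$, such that*
$$\sum_{v\notin\partial}w(v)\,\nu_v[\bar f]^2\ge n/K.$$

*Proof.* If an interior vertex has $|z|\le Z-nM^{n+1}$, every ascending path through it in the infinite graph starts in $|z|\le Z$. All twelve neighbours are then present, and $p_v$ is uniform on each group of six. Call such a vertex *regular*. Call it *deep* if $|z|\le Z/2$. The deep vertices have total $\pi$-weight at least $(n-1)/4$.

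For a deep vertex $v$ of level $j$, let $v_i^-$ be its lower neighbour with $\xi_j=i$, and $v_i^+$ its upper neighbour with $\zeta_{j+1}=i$. On each group of six, choose a balanced measure $\theta^\pm$ that annihilates coordinates $2$ to $5$ of $\bar Y$ and has $\max_i|\theta_i^\pm|=1$. This is possible because there are only five linear conditions, none of which involves $\chi$. These measures also annihilate the first coordinate of $\bar Y$, which depends only on the level.

By the pigeonhole principle there are digits $\xi,\zeta$ for which the set $\mathcal D$ of deep vertices with $|\theta^-_\xi|=|\theta^+_\zeta|=1$ satisfies

$$\sum_{v\in\mathcal D}\pi(v)\ge(n-1)/144. \tag{18}$$

Put
$$\varphi(t)=\sum_{l:\ \xi_l=\xi}a_l,\qquad \psi(m)=\sum_{l:\ \zeta_l=\zeta}b_l,\qquad \delta=M^{-2n}.$$
Choose the values $\chi(\alpha)$ within $\delta$ of $\varphi(t)$, and $\chi(\beta)$ within $\delta$ of $\psi(m)$, one after another, keeping them $\gamma=\delta/\#\partial$ apart. This gives (a).

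For (b), replacing $\chi$ by $\varphi$ and $\psi$ changes the product by at most $1$. We may then assume $t\ne t'$ and $m\ne m'$. Let $l$ be the largest index at which the digits of $t,t'$ differ, and $j$ the smallest at which those of $m,m'$ differ. With $r=l-j+1$,
$$|\varphi(t)-\varphi(t')|\,|\psi(m)-\psi(m')|\le4M^r,\qquad |t-t'|\,|m-m'|\ge M^r/4.$$
Because $r$ is an integer, $M^r\le1+M^{2r}/M$. Now (14) gives (b).

For (c), put $g=\chi-f$. Consider the walk on the infinite graph that moves up with probability $1/(M^2+1)$, chooses uniformly within each group of six, and stops at levels $0$ and $n$. Let $g^\infty$ be its harmonic function with values $\varphi$ at level $0$ and $0$ at level $n$. Let $f^\infty$ be the one with values $0$ and $\psi$.

The two walks can be coupled until they meet an irregular interior vertex. From a neighbour of a deep vertex this takes at least $Z/(4M^{n+1})$ steps, while the expected absorption time is at most $2n$, by the downward drift. The coupling therefore fails with probability at most $8nM^{n+1}/Z$. Since $|\varphi|,|\psi|\le2M^n$, at these neighbours we have

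$$|\bar g-g^\infty|\le2\delta,\qquad |\bar f-f^\infty|\le2\delta. \tag{19}$$

For the infinite walk, the pairs (level, $t$) and (level, $m$) are both Markov chains. Thus $g^\infty$ is constant on the $v_i^+$, and $f^\infty$ is constant on the $v_i^-$.

From $v_i^-$, the digit $\xi_j=i$ is kept if the walk reaches level $0$ before level $j$, which has probability $a_j^2/(a_1^2+\dots+a_j^2)$. Otherwise it is erased. From $v_i^+$, the digit $\zeta_{j+1}=i$ is kept with probability $a_{j+1}^2/(a_{j+1}^2+\dots+a_n^2)$. The exit level and the other digits have laws independent of $i$. Since $a_{j+1}^2b_{j+1}=M^2a_j$, we get

$$g^\infty(v_i^-)=\text{const}+\vartheta a_j\mathbf 1_{i=\xi},\qquad f^\infty(v_i^+)=\text{const}+\vartheta'M^2a_j\mathbf 1_{i=\zeta},$$

with $\vartheta,\vartheta'\in[\frac12,1]$.

Let $v\in\mathcal D$, and put $\omega^-=\theta^-/7$ and $\omega^+=\theta^+/(7M^2)$. These measures have disjoint supports and satisfy $|\omega^\pm|\le p_v$. By (19),
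$$\begin{aligned}\omega^-[\bar g]&=\pm\vartheta a_j/7+O(\delta),&\qquad \omega^-[\bar f]&=O(\delta),\\ \omega^+[\bar f]&=\pm\vartheta'a_j/7+O(\delta),& \omega^+[\bar g]&=O(\delta).\end{aligned}$$
Note that $\delta/a_j\le M^{-n}$. Hence
$$\nu_v=\big(\omega^-[\bar\chi]\,\omega^+-\omega^+[\bar\chi]\,\omega^-\big)/a_j$$
is balanced and satisfies $|\nu_v|\le p_v$, $\nu_v[\bar Y]=0$ and $|\nu_v[\bar f]|\ge a_j/200$. Put $\nu_v=0$ off $\mathcal D$. Then (16) and (18) give (c). ∎

We can now state the counterexample.

**Theorem 11.** *There are an absolute constant $c>0$ and constants $K_k\ge1$, depending only on $k$, with the following property. For every sufficiently small $\eta>0$ there are a finite set $E\subset\mathbb R^7$ and an $\eta$-strongly monotone operator $F:E\to\mathbb R^7$ such that:*

*(i) for every $k$, the restriction of $F$ to any $k$ points has an $(\eta/2)$-strongly monotone, $K_k$-Lipschitzian extension to $\mathbb R^7$;*

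*(ii) every monotone extension of $F$ to $\mathbb R^7$ has Lipschitz constant at least*
$$c\,\frac{\log(1/\eta)}{\log\log(1/\eta)}.$$

*Proof.* Take $\chi$ from Lemma 10, and define $P:\partial\to\mathbb R^6$ by
$$P(\alpha)=(-1-y^2/M,0,0,0,0,0),\qquad P(\beta)=\tfrac1M(z^2,-2mz,-m^2,2z,2m,0).$$
Put $\eta_0=1/(1+\mathcal E(\bar Y))$. For a large number $R$, let

$$x_i=(RY(i),0),\qquad Fx_i=\Big(\frac{P(i)+\eta_0Y(i)}R,\ f(i)\Big)\qquad(i\in\partial).$$

The points $x_i$ are distinct by Lemma 10(a), and they form the set $E$. Direct expansion gives

$$q_{ij}=\eta_0\|Y(i)-Y(j)\|^2+\begin{cases}1+e(\alpha,\beta)^2/M,&\{i,j\}=\{\alpha,\beta\},\ \alpha\in\partial_0,\ \beta\in\partial_n,\\0,&\text{otherwise.}\end{cases} \tag{20}$$

Thus $F$ is $\eta$-strongly monotone with $\eta=\eta_0/R^2$. By (4) and Lemma 9, $Q\le K$. We require

$$R\ge1+M^{n+1},\qquad R\ge\frac{2\max\|P+\eta_0Y\|}{\gamma\sqrt{\eta_0}}. \tag{21}$$

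The right-hand sides and $1/\eta_0$ are at most $M^{Kn}$. Hence every $\eta\le\exp(-Kn\log n)$ is obtained from an admissible $R$. Given a small $\eta$, we may therefore take $n\ge\log(1/\eta)/(K\log\log(1/\eta))$.

*Proof of (i).* By Proposition 6, it suffices to verify (3) with an absolute constant $L$. Let $\nu$ be balanced, and write $\varepsilon=\varepsilon(|\nu|)$.

The positive and negative parts of $\nu$ have disjoint supports, so (20) gives $\varepsilon\ge\eta_0\gamma^2\|\nu\|^2/4$. By (21), the first six coordinates of $\nu[F]$ have norm at most $\sqrt\varepsilon$.

For the last coordinate, write $\nu=\nu_0+\nu_n$ according to the two parts of $\partial$, so that $\nu[f]=\nu_n[\chi]$. If one part is zero, then $|\nu[f]|\le|\nu[\chi]|\le\|\nu[x]\|$. Otherwise, for $l\in\{0,n\}$, let $\chi_l$ be the mean of $\chi$ under $|\nu_l|/\|\nu_l\|$, and put $D_l=|\nu_l|\big[|\chi-\chi_l|\big]$.

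Let $\tau=\nu_n[1]=-\nu_0[1]$, which is the first coordinate of $\nu[Y]$. Then $|\nu_l[\chi]|\le D_l+|\tau|M^{n+1}$. Since also $\nu[f]=\nu[\chi]-\nu_0[\chi]$,

$$|\nu[f]|\le|\nu[\chi]|+|\tau|M^{n+1}+\min(D_0,D_n)\le\|\nu[x]\|+\sqrt{D_0D_n}.$$

Draw $\alpha,\alpha'$ from $|\nu_0|/\|\nu_0\|$ and $\beta,\beta'$ from $|\nu_n|/\|\nu_n\|$, all independently. Jensen's inequality, Lemma 10(b) and (20) give
$$D_0D_n\le\|\nu_0\|\,\|\nu_n\|\ \mathbb E\,|\chi(\alpha)-\chi(\alpha')|\,|\chi(\beta)-\chi(\beta')|\le K\varepsilon.$$
This proves (3) with $L=K$, and hence (i).

*Proof of (ii).* Let $G$ be a monotone $L$-Lipschitzian extension of $F$, and put $u(v)=G(\bar x(v))$. For an interior vertex $v$ define
$$\varepsilon_v=\sum_{v'}p_v(v')\langle u(v')-u(v),\bar x(v')-\bar x(v)\rangle.$$
Because $\bar x$ is harmonic, (2) shows that $\varepsilon_v$ is the value of $\varepsilon$, formed with $G$, on the image of $p_v$ under $\bar x$. Every edge term is nonnegative and $u=F$ on $\partial$. Hence

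$$\sum_{v\notin\partial}w(v)\varepsilon_v\le2\mathcal E(u,\bar x)=2Q\le K. \tag{22}$$

Let $u_7$ be the last coordinate of $u$, and put $r=u_7-\bar f$, which vanishes on $\partial$. On functions vanishing on $\partial$, define $\Pi h(v)=p_v[h]$ for $v\notin\partial$. This operator is self-adjoint on $\ell^2(w)$. One step of the walk multiplies the expectation of $M^{\text{level}}$ by $2M/(M^2+1)$, so the Schur test gives $\|\Pi\|\le1/2$.

Lemma 2 gives $|(I-\Pi)r(v)|\le2\sqrt{L\varepsilon_v}$. By (22),

$$\|r\|^2_{\ell^2(w)}\le KL. \tag{23}$$

Now take $\nu_v$ from Lemma 10(c). Since $\nu_v[\bar x]=0$ and $|\nu_v|\le p_v$, Lemma 3 applied to $G$ gives $|\nu_v[u_7]|\le4\sqrt{L\varepsilon_v}$. Therefore
$$|\nu_v[\bar f]|\le4\sqrt{L\varepsilon_v}+\Pi|r|(v).$$
Square this and sum with the weights $w(v)$. Lemma 10(c), (22) and (23) give $n/K\le KL$. With our choice of $n$, this is (ii). ∎

Combining Theorems 7 and 11 answers the question of Section 1.

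**Corollary 12.** *Let $d\ge7$.*

*(i) For every $k$, the ratio $\Lambda(F)/\Lambda_k(F)$ is unbounded over strongly monotone operators on finite subsets of $\mathbb R^d$.*

*(ii) Let $k\ge2d+2$. Let $\rho_{d,k}(\kappa)$ be the supremum of $\Lambda(F)$ over all $(1/\kappa)$-strongly monotone operators on subsets of $\mathbb R^d$ with $\Lambda_k(F)\le1$. There is $c_k>0$ such that, for all sufficiently large $\kappa$,*
$$c_k\frac{\log\kappa}{\log\log\kappa}\le\rho_{d,k}(\kappa)\le Kd\log(2d\kappa).$$

*Proof.* Embedding $\mathbb R^7$ in $\mathbb R^d$ changes neither $\Lambda$ nor $\Lambda_k$. Indeed, an extension on $\mathbb R^7$ gives one on $\mathbb R^d$ by taking the direct sum with the zero operator. Conversely, an extension on $\mathbb R^d$ can be restricted to $\mathbb R^7$ and composed with the orthogonal projection.

Apply Theorem 11 with $\eta=K_k/\kappa$, and divide $F$ by $K_k$. This proves the lower bound for every $k$, and hence (i). The upper bound is Theorem 7. ∎

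Two questions remain open here: whether the finiteness principle holds for $2\le d\le6$, and whether the factor $\log\log\kappa$ can be removed from the gap in Corollary 12.

## References

[1] G. Stampacchia, "Formes bilinéaires coercitives sur les ensembles convexes," *C. R. Acad. Sci. Paris*, vol. 258, pp. 4413–4416, 1964.

[2] S. He and H.-K. Xu, "Variational inequalities governed by boundedly Lipschitzian and strongly monotone operators," *Fixed Point Theory*, vol. 10, pp. 245–258, 2009.

[3] C. Yang and S. He, "Iterative algorithms for variational inequalities governed by boundedly Lipschitzian and strongly monotone operators," *J. Appl. Math.*, vol. 2015, Article ID 175254, 2015.

[4] M. Fukushima, "A relaxed projection method for variational inequalities," *Math. Program.*, vol. 35, pp. 58–70, 1986.

[5] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, vol. 22, pp. 77–108, 1934.

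[6] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, pp. 341–346, 1962.

[7] D. Azagra, E. Le Gruyer, and C. Mudarra, "Kirszbraun's theorem via an explicit formula," arXiv:1810.10288.

[8] E. K. Ryu, A. B. Taylor, C. Bergeling, and P. Giselsson, "Operator splitting performance estimation: tight contraction factors and optimal parameter selection," *SIAM J. Optim.*, vol. 30, pp. 2251–2271, 2020; arXiv:1812.00146.

[9] A. Rubbens, J. M. Hendrickx, and A. B. Taylor, "A constructive approach to strengthen algebraic descriptions of function and operator classes," preprint, 2025.

[10] V. Krivchenko, A. Gasnikov, and D. Kovalev, "Stronger constraints for smooth min-max games," arXiv:2603.17053.

[11] Yu. Brudnyi and P. Shvartsman, "Generalizations of Whitney's extension theorem," *Internat. Math. Res. Notices*, no. 3, pp. 129–139, 1994.

[12] C. Fefferman, "A sharp form of Whitney's extension theorem," *Ann. of Math.*, vol. 161, pp. 509–577, 2005.

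[13] C. Fefferman and P. Shvartsman, "Sharp finiteness principles for Lipschitz selections," *Geom. Funct. Anal.*, vol. 28, pp. 1641–1705, 2018.

[14] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, pp. 307–345, 2017.

[15] D. Azagra and C. Mudarra, "An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces," arXiv:1603.00241.

[16] A. Zoll and B. Grimmer, "Inexactly smooth performance estimation and new optimized gradient methods," arXiv:2606.01505.

[17] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter, "ε-enlargements of maximal monotone operators: theory and applications," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 25–43, Kluwer, 1999.

[18] R. D. C. Monteiro and B. F. Svaiter, "On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean," *SIAM J. Optim.*, vol. 20, pp. 2755–2787, 2010.

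[19] K. Ball, "Markov chains, Riesz transforms and Lipschitz maps," *Geom. Funct. Anal.*, vol. 2, pp. 137–172, 1992.

[20] R. Diestel and I. Leader, "A conjecture concerning a limit of non-Cayley graphs," *J. Algebraic Combin.*, vol. 14, pp. 17–25, 2001.
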